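# Quantile-dependent break dates in piecewise quantile autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise quantile autoregressions in which the date of a structural break may depend on the quantile level. Because conditional quantiles cannot cross, such a break must travel monotonically through the distribution, and it opens a gap in the conditional support as it does so. Minimum description length segmentation then locates the break only at the rate $n^{-1/3}$, with a Chernoff limit. Without trimming, it reports a number of breaks at least of order $n/\log^3 n$. A much better rate is attainable. For an unknown number of smooth break curves, we construct an estimator that converges uniformly at the rate $n^{-1/2}$. Its Brownian bridge limit does not depend on the size of the break, the conditional densities or the dynamics. The estimator is locally asymptotically minimax and yields Kolmogorov–Smirnov confidence bands. For a single break curve with no smoothness, the minimax rate in the Lévy distance is $(\log n/n)^{1/2}$.

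## 1. Introduction

A structural break need not reach all parts of a distribution at once. A downturn, for example, may show in the lower quantiles of a series well before it moves the median. Quantile methods are attractive because they can reveal such differences, and break dates estimated at different levels do differ in practice. Aue *et al.* [3] date a break in Melbourne minimum temperatures to 1960, 1963 and 1958 at the three quartiles. To interpret numbers like these, one needs to know how a break date can depend on the quantile and how well this dependence can be estimated.

Breaks in regression quantiles have been studied by Bai [4], Qu [17], Oka and Qu [15] and Aue *et al.* [2]. Multiscale procedures for a single quantile are given in [10, 14]. In the related threshold models, Yu [20] works with a threshold common to all levels, and Su and Xu [18] test this hypothesis. Aue *et al.* [3] fit piecewise versions of the quantile autoregressions of Koenker and Xiao [12] by minimum description length (MDL). They prove consistency when the number of breaks is known and the dates are common to the quantiles considered. They also suggest that breaks might propagate monotonically across quantiles, and they leave quantile-dependent dates as an open problem.

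This paper addresses that problem. We first show that monotone propagation is, locally, the only way in which a break date can vary, and that it forces a moving gap in the conditional support. The usual rates for break dates rest on a separation condition, typically a conditional density bounded away from zero around the quantile, uniformly in time. That condition fails near a traveling break. We show that the MDL estimator slows from the rate $n^{-1}$ to $n^{-1/3}$ as a result.

Our main result is that the gap can be used to do much better. Its two edges are the old and the new quantile hyperplane at the level that is currently breaking. Being support boundaries, they can be estimated faster than at the rate $n^{-1/2}$. Their level is then found by counting the observations below them. For a single break curve $\lambda$, this leads to an estimator with

$$\hat\lambda(\tau)=\lambda\{\mathbb U^{-1}(\tau)\}+O_P(n^{-2/3}\log n)$$

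uniformly in $\tau$, where $\mathbb U$ is the empirical distribution function of the unobserved uniform innovations. We prove that the resulting Brownian bridge limit is optimal, including its constant. To our knowledge, these are the first rates, limit laws and efficiency bounds for break dates that vary continuously with the quantile.

On the technical side, the cube-root limit resembles that of a split point fitted to a smooth regression function [5, 6, 11]. The edges are estimated by linear programs of the kind used for frontiers in [8, 9]. One lower bound uses the empty-cell argument familiar from boundary estimation [13].

Section 2 describes the possible shapes of a break. Section 3 introduces the model and the estimators, and Section 4 states their large sample properties. Section 5 concludes. All proofs are in the Appendix.

## 2. Quantile autoregressions and their breaks

Let $u_1,\dots,u_n$ be independent standard uniform variables, and let $X_t=(1,y_{t-1},\dots,y_{t-p})'$ take values in a set $\mathcal X$ that spans $\mathbb R^{p+1}$. Starting from fixed initial values, consider

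$$y_t=X_t'\vartheta(t/n,u_t),\qquad t=1,\dots,n. \tag{1}$$

We always assume that the surface $\vartheta$ is *non-crossing*: $\tau\mapsto x'\vartheta(s,\tau)$ is nondecreasing for every $s\in(0,1]$ and $x\in\mathcal X$. Then $X_t'\vartheta(t/n,\tau)$ is a conditional $\tau$-quantile of $y_t$. This condition alone ties together the breaks at different levels.

**Proposition 2.1.** *Suppose that, for all $\tau$ in an open interval, $\vartheta(\cdot,\tau)$ is a left-continuous step function with jumps at least $\epsilon>0$ apart. There is a countable set $\mathcal N$ of levels, empty if every $\vartheta(s,\cdot)$ is continuous, with the following property. Let $\tau_0\notin\mathcal N$ lie in the interval, and let $\vartheta(\cdot,\tau_0)$ jump by $\Delta\neq0$ at $s_0$. Then there are $a<s_0<b$ and an open interval $V\ni\tau_0$ such that each level $\tau\in V$ has exactly one break $\lambda(\tau)$ in $[a,b)$, and:*

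(a) *$\lambda$ is nondecreasing if $x'\Delta<0$ for some $x\in\mathcal X$, and nonincreasing if $x'\Delta>0$ for some $x\in\mathcal X$;*

(b) *$\vartheta(s,\cdot)$ has a discontinuity in $V$ whenever $\inf_V\lambda<s<\sup_V\lambda$.*

Thus a downward break reaches the lower quantiles first, and an upward break reaches the upper quantiles first. A break whose direction depends on $x$ has a locally constant date. By (b), a date can move only if some conditional distribution has a gap in its support.

## 3. Piecewise quantile autoregressions with traveling breaks

### 3.1. The model

Level-dependent slopes are incompatible with non-crossing if the lags range over all of $\mathbb R^p$. As in [1], we therefore work on a bounded state space. We take $p\ge1$, $\mathcal X=\{1\}\times[0,1]^p$ and $0\le x'\vartheta\le1$ on $\mathcal X$. The order $p$ may exceed the true orders of the regimes.

Fix an interval of levels $I=[\tau_-,\tau_+]$ with $\tau_-<\tau_+$, a trimming fraction $\epsilon\in(0,1/4)$, and $c_0>0$ such that $I_0=[\tau_--c_0,\tau_++c_0]\subset(0,1)$. For $\tau\in I_0$, assume that

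$$\vartheta(s,\tau)=\theta_j(\tau),\qquad \lambda_{j-1}(\tau)<s\le\lambda_j(\tau),\quad j=1,\dots,m^0+1, \tag{2}$$

where $\lambda_0=0$, $\lambda_{m^0+1}=1$ and $\lambda_j-\lambda_{j-1}\ge2\epsilon$. Put $\Delta_j=\theta_{j+1}-\theta_j$, and let dots denote derivatives. The following conditions are required for all $\tau\in I_0$ and $x\in\mathcal X$.

**(A1)** Each $\theta_j$ is $C^2$, with $\|\dot\theta_j\|,\|\ddot\theta_j\|\le1/c_0$ and $x'\dot\theta_j\ge c_0$.

**(A2)** Each break is of one of two types.

- *Simultaneous:* $\lambda_j$ is constant and $\|\Delta_j\|\ge c_0$.
- *Traveling:* $\lambda_j$ is $C^2$, with $c_0\le|\dot\lambda_j|\le1/c_0$, $|\ddot\lambda_j|\le1/c_0$ and $|x'\Delta_j|\ge c_0$.

Let $\mathcal P(c_0)$ be the class of these surfaces. The number and types of the breaks are unknown, as is $c_0$. Several breaks may be traveling at the same time. Outside $I_0$, no piecewise structure is assumed. An example with $p=m^0=1$ is

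$$\theta_1(\tau)=(0.3+0.3\tau,\ 0.1+0.3\tau)',\quad \theta_2(\tau)=(0.4\tau,\ 0.2+0.1\tau)',\quad \lambda_1(\tau)=0.3+0.4\tau .$$

A *run* is a maximal sequence $i,\dots,i'$ of consecutive traveling breaks. Its *epoch* is the set of dates $E=\{t:\lambda_{i-1}<t/n\le\lambda_{i'+1}\}$, which does not depend on $\tau$. We write $N=|E|$, and $\mathbb U$ for the empirical distribution function of $(u_t:t\in E)$. If all breaks travel, then $N=n$.

### 3.2. Segmentation at a single quantile

A *fit* consists of dates $0=k_0<k_1<\dots<k_{m+1}=n$ and a coefficient path $\beta(t)$ that is constant on each segment $(k_{l-1},k_l]$. Let $n_l=k_l-k_{l-1}$ and $\rho_\tau(z)=z(\tau-1\{z<0\})$. With all orders equal to $p$, the criterion of [3] is

$$\log_2(m\vee1)+(m+1)\log_2(np)+\frac{p+1}{2}\sum_{l=1}^{m+1}\log_2n_l+\sum_{t=1}^n\rho_\tau\{y_t-X_t'\beta(t)\}. \tag{3}$$

A fit is *trimmed* if $n_l\ge\epsilon n$ for all $l$. For any minimizer of (3) over trimmed fits, denote the number of breaks by $\tilde m(\tau)$, the dates by $\tilde k_j(\tau)=n\tilde\lambda_j(\tau)$ and the coefficients by $\tilde\theta_j(\tau)$.

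### 3.3. Segmentation across quantiles

The proposed estimator uses (3) only as a pilot.

**Step 1: count and classify the breaks.** Put $\hat m=\tilde m(\tau_-)$. Take an equally spaced grid of $\lceil\log n\rceil+1$ levels from $\tau_-$ to $\tau_+$. At each level, compute $\tilde k_j(\tau)$ and $\tilde\theta_j(\tau)$ with the number of breaks held at $\hat m$. Declare break $j$ traveling if $|\tilde k_j(\tau_+)-\tilde k_j(\tau_-)|>\sqrt n$, and in that case let $\mathcal K_j$ be the set of integers between these two dates. Otherwise put $\hat\lambda_j\equiv\tilde\lambda_j(\tau_-)$. Set $\hat\lambda_0=0$ and $\hat\lambda_{\hat m+1}=1$.

**Step 2: estimate the edges of the gap.** For $k\in\mathcal K_j$, take the grid level $\tau$ whose date $\tilde k_j(\tau)$ is nearest to $k$, and put $\mu=\{\tilde\theta_j(\tau)+\tilde\theta_{j+1}(\tau)\}/2$. Let $H=\lceil n^{2/3}\rceil$ and $Z_t=(X_t',X_t'(t-k)/H)'$. With $t$ ranging over $|t-k|\le H$, solve

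$$\begin{aligned}
&\max_b\ \textstyle\sum_tZ_t'b\quad\text{subject to } Z_t'b\le y_t\text{ whenever }y_t>X_t'\mu,\\
&\min_b\ \textstyle\sum_tZ_t'b\quad\text{subject to } Z_t'b\ge y_t\text{ whenever }y_t\le X_t'\mu.
\end{aligned}\tag{4}$$

The first $p+1$ coordinates of the two solutions estimate the upper and the lower edge. Use zero if a program has no solution. If $\tilde k_j(\tau_+)>\tilde k_j(\tau_-)$, call the upper edge $\hat\theta_j^{\rm old}(k)$ and the lower edge $\hat\theta_j^{\rm new}(k)$. Otherwise exchange the names.

**Step 3: link the edges and find their level.** Consider an estimated run $i,\dots,i'$, with estimated epoch $\hat E$ of size $\hat N$. For $k\in\mathcal K_i$, put $k_i(k)=k$ and, for $i\le j<i'$,

$$k_{j+1}(k)=\operatorname*{arg\,min}_{l\in\mathcal K_{j+1}}\big\|\hat\theta_{j+1}^{\rm old}(l)-\hat\theta_j^{\rm new}\{k_j(k)\}\big\|.$$

Let $\beta_k(t)=\hat\theta_j^{\rm new}\{k_j(k)\}$, where $j$ is the largest index in the run with $k_j(k)<t$. If there is no such index, let $\beta_k(t)=\hat\theta_i^{\rm old}(k)$. Finally, define

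$$\hat G(k)=\frac1{\hat N}\sum_{t\in\hat E}1\{y_t\le X_t'\beta_k(t)\},\qquad \hat k(\tau)=\operatorname*{arg\,min}_{k\in\mathcal K_i}|\hat G(k)-\tau|,\qquad \hat\lambda_j(\tau)=\frac{k_j\{\hat k(\tau)\}}{n}.$$

Step 1 can be carried out by dynamic programming, so the procedure runs in polynomial time.

### 3.4. A break curve without smoothness

Proposition 2.1 gives monotonicity but no smoothness. We therefore also consider the class $\mathcal Q(c_0)$ of non-crossing surfaces with $m^0=1$ for which (2), (A1) and $|x'\Delta_1|\ge c_0$ hold at all levels in $(0,1)$. Nothing else is assumed about $\lambda=\lambda_1$, which may have flat parts and jumps.

Let $a_n=(\log n/n)^{1/2}$. Let $\check\theta_1$ and $\check\theta_2$ be the $\tau$th autoregression quantiles of the first and the last $\lceil\epsilon n\rceil$ observations, rounded to $n^{-1}\mathbb Z^{p+1}$. Let $\varsigma$ be the sign of the intercept of $\check\theta_1-\check\theta_2$, and put

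$$\zeta_t=1\{|y_t-X_t'\check\theta_2|\le a_n\}-1\{|y_t-X_t'\check\theta_1|\le a_n\}+\varsigma\sqrt{a_n}\,\big[1\{y_t\le X_t'(\check\theta_1+\check\theta_2)/2\}-\tau\big]. \tag{5}$$

Define $\check\lambda(\tau)=n^{-1}\arg\min_{0\le k\le n}\sum_{t\le k}\zeta_t$ at $n$ equally spaced levels spanning $I$. At other levels, use the nearest of these.

## 4. Large sample results

The first theorem describes the MDL procedure. Let $Z^*=\arg\min_v\{\mathbb W(v)+v^2\}$ be Chernoff's variable, where $\mathbb W$ is a two-sided standard Brownian motion.

**Theorem 4.1.** *Let $\vartheta\in\mathcal P(c_0)$ and $\tau\in I$.*

(a) *$P\{\tilde m(\tau)=m^0\}\to1$. The error $\tilde\lambda_j(\tau)-\lambda_j(\tau)$ is $O_P(n^{-1})$ for a simultaneous break and $O_P(n^{-1/3})$ for a traveling break. These statements hold uniformly over $\mathcal P(c_0)$.*

(b) *Let break $j$ travel, and let $s\mapsto\vartheta(s,\cdot)$ be continuous in $L^1(0,1)$ at $s_0=\lambda_j(\tau)$. Let $\bar X$ be the regressor vector of the stationary quantile autoregression with coefficients $\vartheta(s_0,\cdot)$. Then*

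$$n^{1/3}\{\tilde\lambda_j(\tau)-\lambda_j(\tau)\}\xrightarrow{\mathcal D}\left[4\tau(1-\tau)\dot\lambda_j(\tau)^2\,\frac{E[\{\bar X'\Delta_j(\tau)\}^2]}{\{E\bar X'\Delta_j(\tau)\}^2}\right]^{1/3}Z^*.$$

(c) *Suppose that some break travels and that the trimming is replaced by a fixed minimum segment length. Then, for some $c>0$ and with probability tending to one, every minimizer of (3) has at least $cn/\log^3n$ breaks.*

The rate $n^{-1}$ in (a) is the classical one; see [4, 15]. Part (c) is relevant because the algorithm in [3] uses fixed minimum lengths.

Summing (3) over finitely many levels, with separate dates constrained to be monotone in $\tau$, does not improve the rate. If all breaks travel, (a) shows that the unconstrained dates already satisfy the constraint with probability tending to one.

For the main result, let $T$ be a compact interval in the interior of $I$, possibly a single point. Let $B$ be a standard Brownian bridge.

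**Theorem 4.2.** *There is a constant $C$ such that the following holds with probability tending to one, uniformly over $\mathcal P(c_0)$. The number of breaks and all their types are estimated correctly, and every traveling break satisfies*

$$\sup_{\tau\in T}\big|\hat\lambda_j(\tau)-\lambda_j\{\mathbb U^{-1}(\tau)\}\big|\le Cn^{-2/3}\log n, \tag{6}$$

*where $\mathbb U$ refers to the epoch of that break. Consequently, jointly over the traveling breaks,*

$$\sqrt N\,(\hat\lambda_j-\lambda_j)\xrightarrow{\mathcal D}\dot\lambda_jB\qquad\text{in }\ell^\infty(T),$$

*with the same bridge within a run and independent bridges for different runs. Simultaneous breaks are estimated with error $O_P(n^{-1})$.*

Observation $t$ carries a latent date $\lambda_j(u_t)$, at which its own level breaks. By (6), $\hat\lambda_j$ is as accurate as the empirical quantiles of these unobserved dates. In particular, confidence bands require no nuisance parameters.

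**Corollary 4.1.** *For every run and every $z>0$, the probability that*

$$\lambda_j(\tau)\ \text{ lies between }\ \hat\lambda_j(\tau-z\hat N^{-1/2})\ \text{ and }\ \hat\lambda_j(\tau+z\hat N^{-1/2})$$

*for all $\tau\in T$ and all $j$ in the run converges to $P(\sup_T|B|\le z)$.*

To state optimality, fix $\vartheta\in\mathcal P(c_0)$ and a run $i,\dots,i'$. Let $\mathcal H$ be the space of functions $h\in C^\infty[0,1]$ with $\int_0^1h=0$, and put $G_h(u)=u+N^{-1/2}\int_0^uh$. Define $\vartheta_h(s,\tau)=\vartheta\{s,G_h^{-1}(\tau)\}$ for $\lambda_{i-1}<s\le\lambda_{i'+1}$, and $\vartheta_h=\vartheta$ elsewhere. For large $n$, this surface lies in $\mathcal P(c_0/2)$. Its break curves in the run are $\lambda_{j,h}=\lambda_j\circ G_h^{-1}$.

**Theorem 4.3.** *Let $\phi:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, with $\phi(0)=0$. For every $j$ in the run and every sequence of estimators $\bar\lambda_n$,*

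$$\sup_{\substack{\mathcal H_0\subset\mathcal H\\ \text{finite}}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H_0}E_{\vartheta_h}\,\phi\Big(\sqrt N\sup_T|\bar\lambda_n-\lambda_{j,h}|\Big)\ \ge\ E\,\phi\Big(\sup_T|\dot\lambda_jB|\Big).$$

*Equality holds for $\bar\lambda_n=\hat\lambda_j$.*

The last result shows that dropping smoothness costs exactly a factor $\sqrt{\log n}$. Since $\lambda$ may now jump, we measure error in the Lévy sense. A function $f$ is *$\delta$-close* to $\lambda$ if, for every $\tau\in I$, the value $f(\tau)$ is within $\delta$ of the interval with endpoints $\lambda(\tau-\delta)$ and $\lambda(\tau+\delta)$.

**Theorem 4.4.** (a) *There is a constant $C$ such that $\check\lambda$ is $Ca_n$-close to $\lambda$ with probability tending to one, uniformly over $\mathcal Q(c_0)$.*

(b) *Fix any coefficient functions $\theta_1,\theta_2$ permitted in $\mathcal Q(c_0)$. For every sequence of estimators $\bar\lambda_n$, even one that uses $\theta_1$ and $\theta_2$,*

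$$\inf_\lambda P\big(\bar\lambda_n\text{ is }(a_n/12)\text{-close to }\lambda\big)\to0,$$

*where the infimum is over the break curves permitted in $\mathcal Q(c_0)$.*

## 5. Conclusions

A break whose date depends on the quantile travels monotonically and opens a gap in the conditional support. The gap slows check-loss segmentation to the rate $n^{-1/3}$. It also allows the whole break curve to be estimated efficiently at the rate $n^{-1/2}$, with distribution-free bands.

The results assume a bounded state space and breaks of fixed size, and they are purely asymptotic. The programs in (4) use the fact that the gap is exactly empty, so they are sensitive to contamination. Robust edge estimators and finite-sample performance remain to be studied.

## Appendix: Proofs

**Proof of Proposition 2.1.** Let $\mathcal N$ collect the discontinuities of $\vartheta(s,\cdot)$ for rational $s$. This set is countable because $x'\vartheta(s,\cdot)$ is monotone for every $x$ in a basis of $\mathbb R^{p+1}$.

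Choose rationals $a<s_0<b$ with $b-a<\epsilon$, so that $\vartheta(b,\tau_0)-\vartheta(a,\tau_0)=\Delta$. Choose $V$ so that $\vartheta(a,\cdot)$ and $\vartheta(b,\cdot)$ stay within $\|\Delta\|/4$ of their values at $\tau_0$. They then differ throughout $V$, so each $\tau\in V$ has exactly one break in $[a,b)$. For $s$ as in (b), the function $\vartheta(s,\cdot)$ maps $V$ into two disjoint closed balls and visits both. This proves (b).

Suppose that $x'\Delta<0$. Shrink $V$ so that $x'\vartheta(a,\tau)>x'\vartheta(b,\tau')$ for all $\tau,\tau'\in V$. If $\tau<\tau'$ and $s=\lambda(\tau)>\lambda(\tau')$, then

$$x'\vartheta(s,\tau)=x'\vartheta(a,\tau)>x'\vartheta(b,\tau')=x'\vartheta(s,\tau'),$$

which contradicts non-crossing. The case $x'\Delta>0$ is symmetric. ∎

From now on, $c$ and $C$ are positive constants that depend only on $p,I,T,\epsilon$ and $c_0$. "With high probability" means with probability tending to one, uniformly over the class considered. Let $I_1$ be the $c_0/2$-neighborhood of $I$, and put

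$$\gamma_n=n^{-1/8},\qquad r_n=n^{-2/3}\log n.$$

Let $\mathcal F_t=\sigma(u_1,\dots,u_t)$, let $F_t$ be the distribution function of $y_t$ given $\mathcal F_{t-1}$, and write $Q_t(\tau)=X_t'\vartheta(t/n,\tau)$. At a given level $\tau$, define

$$\ell_t(\beta)=\rho_\tau(y_t-X_t'\beta)-\rho_\tau\{y_t-Q_t(\tau)\},\qquad e_t(\beta)=E\{\ell_t(\beta)\mid\mathcal F_{t-1}\}=\int_{Q_t(\tau)}^{X_t'\beta}\{F_t(z)-\tau\}\,dz\ge0,$$

together with $\xi_t=\ell_t-e_t$ and $k_j^0=\lfloor n\lambda_j(\tau)\rfloor$.

For a traveling break $j$, the sign of $x'\Delta_j$ is constant by connectedness. Let $\theta^-$ and $\theta^+$ be the lower and the upper of $\theta_j$ and $\theta_{j+1}$. Let $w_t=\lambda_j^{-1}(t/n)$ be the level that breaks at date $t$.

**Lemma A.1.** *Let $\vartheta\in\mathcal P(c_0)$.*

(i) *For $\tau\in I_1$ and all $s,u$ and $x\in\mathcal X$, $|x'\vartheta(s,u)-x'\vartheta(s,\tau)|\ge c|u-\tau|$. In particular, $F_t\{Q_t(\tau)\}=\tau$.*

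(ii) *Let $\tau\in I$ and $0<\gamma\le1$. If $|t/n-\lambda_j(\tau)|\ge\gamma$ for all traveling $j$, then $e_t(\beta)\ge c\gamma\{X_t'\beta-Q_t(\tau)\}^2$ for $\beta$ in any fixed ball, with $c$ depending on the ball.*

(iii) *Let $j$ travel and $w_t\in I_1$. Then $y_t\le X_t'\theta^-(w_t)$ if $u_t<w_t$, and $y_t\ge X_t'\theta^+(w_t)$ if $u_t>w_t$. Moreover, $y_t=X_t'\theta^\pm(u_t)$ if $0<\pm(u_t-w_t)\le c$. Hence $F_t=w_t$ on the gap $[X_t'\theta^-(w_t),X_t'\theta^+(w_t)]$, whose length is at least $c_0$.*

**Proof.** The function $x'\vartheta(s,\cdot)$ is nondecreasing. On $I_0$ it consists of finitely many pieces, each with slope at least $c_0$. This gives (i).

In (ii), all levels at distance less than $c_0\gamma$ from $\tau$ are in the same regime at date $t$, so $Q_t$ is Lipschitz there. Thus $|F_t\{Q_t(\tau)+z\}-\tau|\ge c\min(|z|,\gamma)$. For bounded $z$ this is at least $c\gamma|z|$, and integration gives the claim.

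For (iii), Proposition 2.1 shows that $\dot\lambda_j$ and $x'\Delta_j$ have opposite signs. Levels just below $w_t$ therefore use $\theta^-$, and levels just above it use $\theta^+$. By the spacing and Lipschitz conditions, no other break curve intervenes within distance $c$ of $w_t$. Monotonicity of $Q_t$ gives the rest. ∎

**Lemma A.2.** *For $t>p$, $E(X_tX_t'\mid\mathcal F_{t-p-1})\succeq c\,\mathrm{Id}$. Moreover, there is a fixed ball $\mathcal B$ such that the following hold with high probability, simultaneously over all intervals $J$ of dates and any prescribed set of at most $n$ levels in $I$:*

$$\sum_{t\in J}X_tX_t'\succeq c|J|\,\mathrm{Id}\qquad\text{if }|J|\ge C\log n, \tag{7}$$

$$\Big|\sum_{t\in J}\{\xi_t(\beta)-\xi_t(\beta^*)\}\Big|\le C\|\beta-\beta^*\|\sqrt{n\log n}+C\qquad\text{for all }\beta,\beta^*\in\mathcal B, \tag{8}$$

*and every minimizer of the check loss over an interval with $|J|\ge\epsilon n$ lies in $\mathcal B$.*

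**Proof.** By Lemma A.1(i), $P(y_t\in A,u_t\in I\mid\mathcal F_{t-1})\le C\,\mathrm{Leb}(A)$. Given $\mathcal F_{t-p-1}$, the law of the $p$ lags therefore dominates a measure on $[0,1]^p$ with mass $(\tau_+-\tau_-)^p$ and density at most $C$. For a unit vector $v$, the set $\{x\in\mathcal X:|v'x|\le\eta\}$ has $p$-dimensional measure at most $C\eta$. Taking $\eta$ small proves the first claim.

For bounded adapted variables $V_t$, Azuma's inequality along the residue classes modulo $p+1$ gives

$$P\Big[\Big|\sum_{t\in J}\{V_t-E(V_t\mid\mathcal F_{t-p-1})\}\Big|>\eta|J|\Big]\le Ce^{-c\eta^2|J|}. \tag{9}$$

Applying this to the entries of $X_tX_t'$ and taking a union bound yields (7).

A minimizer $\beta$ on $J$ has loss at most that of the zero vector, so $\sum_J|X_t'\beta|\le C|J|$. By (7), $c|J|\|\beta\|^2\le\sum_J(X_t'\beta)^2\le C|J|\|\beta\|$, so $\beta$ is bounded. Choose $\mathcal B$ to contain these minimizers and the unit neighborhood of the range of $\vartheta$.

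Finally, each $\xi_t$ is $C$-Lipschitz. Azuma's inequality and a union bound over levels, intervals and pairs from a $1/n$-net of $\mathcal B$ give (8). ∎

**Lemma A.3.** *On the event of Lemma A.2 and for large $n$, consider any minimizer of (3) over all trimmed fits, or over trimmed fits with $m^0$ breaks. For each $j\le m^0$, it has exactly one break $\tilde k_j$ with $|\tilde k_j-k_j^0|\le3\gamma_nn$. With $\tilde k_0=0$ and $\tilde k_{m^0+1}=n$,*

$$\|\beta(t)-\theta_j(\tau)\|\le n^{-1/9}\qquad\text{for }\tilde k_{j-1}<t\le\tilde k_j .$$

**Proof.** Comparison with the true fit gives $\sum_t\ell_t\{\beta(t)\}\le C\log n$. Since $\xi_t\{\vartheta(t/n,\tau)\}=0$, applying (8) on the intersections of fitted and true segments gives $\sum_te_t\{\beta(t)\}\le C\sqrt{n\log n}$.

Suppose that a fitted segment with coefficient $\beta$ shares at least $3\gamma_nn$ dates with the $j$th true segment. At least $\gamma_nn/2$ consecutive shared dates are then at distance $\gamma_nn$ or more from all true breaks. Lemma A.1(ii) and (7) yield

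$$c\gamma_n^2n\|\beta-\theta_j(\tau)\|^2\le C\sqrt{n\log n},$$

so $\|\beta-\theta_j(\tau)\|\le n^{-1/9}$. As $\|\Delta_j\|\ge c_0$, this cannot hold for two adjacent regimes. Hence $\tilde k_j$ exists, and it is unique by trimming. Every fitted segment between $\tilde k_{j-1}$ and $\tilde k_j$ shares at least $(\epsilon-6\gamma_n)n$ dates with the $j$th true segment, which gives the last assertion. ∎

**Lemma A.4.** *Let $j$ travel, and replace the conditions $y_t>X_t'\mu$ and $y_t\le X_t'\mu$ in (4) by $u_t>w_t$ and $u_t\le w_t$. With high probability, for all $k$ with $w_k$ within $c_0/4$ of $I$, both programs have solutions. The resulting edges are within $Cr_n$ of $\theta^+(w_k)$ and $\theta^-(w_k)$.*

**Proof.** By symmetry, it suffices to treat the upper edge. All sums are over $|t-k|\le H$.

Let $v=(v_1',v_2')'$ be a unit vector. One of $v_1\pm v_2$ has norm at least one. On the $\eta H$ dates nearest the corresponding end of the window, $Z_t'v=X_t'(v_1\pm v_2)+O(\eta)$. For a small fixed $\eta$, (7) therefore gives $\sum(Z_t'v)^2\ge cH$. If also $\sum Z_t'v\ge0$, then $\sum(Z_t'v)_+\ge\frac12\sum|Z_t'v|\ge cH$. Since $Z_t$ is bounded, there is $c_1>0$ such that

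$$\textstyle\sum Z_t'v\ge0\quad\Longrightarrow\quad\#\{t:Z_t'v\ge3c_1\}\ge c_1H. \tag{10}$$

Take a finite net of unit vectors such that every $v$ has a neighbor $v^\circ$ with $\max_t|Z_t'(v-v^\circ)|\le c_1$. Put $\delta=2\log n/(c_1H)$. The event $Z_t'v^\circ\ge2c_1$ is $\mathcal F_{t-1}$-measurable. Hence the probability that it occurs at $c_1H$ or more dates, none of which has $w_t<u_t<w_t+\delta$, is at most $(1-\delta)^{c_1H}\le n^{-2}$.

Now take a union bound over $k$ and $v^\circ$, and use (10). With high probability, every unit vector $v$ with $\sum Z_t'v\ge0$ admits a date $t$ such that

$$Z_t'v\ge c_1,\qquad w_t<u_t<w_t+\delta. \tag{11}$$

The function $f=\theta^+\circ\lambda_j^{-1}$ has a bounded second derivative. Let $b^*$ be the vector $(f(k/n)',(H/n)\dot f(k/n)')'$ with its first coordinate lowered by a sufficiently large multiple of $(H/n)^2$. Then

$$0\le X_t'\theta^+(w_t)-Z_t'b^*\le C(H/n)^2,$$

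so $b^*$ is feasible by Lemma A.1(iii). Let $b\ne b^*$ be feasible with objective value at least that of $b^*$. Apply (11) to $v=(b-b^*)/\|b-b^*\|$. At the resulting date,

$$c_1\|b-b^*\|\le Z_t'(b-b^*)\le y_t-Z_t'b^*\le C\delta+C(H/n)^2\le Cr_n .$$

The feasible points that do at least as well as $b^*$ thus form a compact set within $Cr_n$ of $b^*$. Both claims follow. ∎

**Proof of Theorem 4.1(a).** Write $\theta_j=\theta_j(\tau)$, and use the matched breaks of Lemma A.3. The loss decomposes as

$$\sum_t\ell_t\{\beta(t)\}=\sum_{j=1}^{m^0}W_j(\tilde k_j)+\sum_SR_S. \tag{12}$$

Here $W_j(k)=\sum_{k_j^0<t\le k}\ell_t(\theta_j)+\sum_{k<t\le k_j^0}\ell_t(\theta_{j+1})$. For a fitted segment $S\subset(\tilde k_{j-1},\tilde k_j]$ with coefficient $\beta_S$, we have put $R_S=\sum_{t\in S}\{\ell_t(\beta_S)-\ell_t(\theta_j)\}$. The terms $W_j$ can be of order $n^{1/3}$, far above the penalty. We show that nevertheless $R_S\ge-O_P(1)$.

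*Step 1: the scores.* By (8) and Lemma A.3, replacing $\beta_S$ by $\theta_j$ changes $\sum_{t\in S}\xi_t$ by $o(\sqrt n)$. Doob's inequality gives $\max_J|\sum_J\xi_t(\theta_j)|=O_P(\sqrt n)$. As $\sum_t\ell_t\{\beta(t)\}\le C\log n$, it follows that

$$\sum_te_t\{\beta(t)\}=O_P(\sqrt n). \tag{13}$$

Call the dates between $k_j^0$ and $\tilde k_j$ *misassigned*. On them, $\beta(t)$ is constant and within $n^{-1/9}$ of the coefficient $\theta^\dagger\in\{\theta_j,\theta_{j+1}\}$ of the wrong regime.

If $j$ is simultaneous, then Lemma A.1(ii), (7) and (13) show that there are $O_P(\sqrt n)$ misassigned dates.

If $j$ travels and $|t-k_j^0|\le3\gamma_nn$, then $w_t-\tau=o(1)$. The wrong coefficient is $\theta^+(\tau)$ when $w_t>\tau$ and $\theta^-(\tau)$ when $w_t<\tau$, so $X_t'\theta^\dagger$ lies in the gap. If $\|\beta-\theta^\dagger\|\le n^{-1/9}$, the integral defining $e_t(\beta)$ covers a part of the gap of length at least $c_0/2$. Hence

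$$F_t(X_t'\theta^\dagger)=w_t,\qquad e_t(\beta)\ge\tfrac12c_0|w_t-\tau|. \tag{14}$$

For both types of break, the sum of $|F_t(X_t'\theta^\dagger)-\tau|$ over the misassigned dates is therefore $O_P(\sqrt n)$.

For $t\in S$, put $g_t=X_t(1\{y_t\le X_t'\theta_j\}-\tau)$. Its conditional mean vanishes unless $t$ is misassigned. Doob's inequality now gives

$$\max_S\Big\|\sum_{t\in S}g_t\Big\|=O_P(\sqrt n). \tag{15}$$

*Step 2: the remainders.* We use a convexity argument in the manner of [16]. The function $\psi_t(\delta)=\ell_t(\theta_j+\delta)-\ell_t(\theta_j)-\delta'g_t$ is convex and nonnegative, and it vanishes at zero. Split the sample into fixed blocks of length $\lfloor\epsilon n/5\rfloor$. Each $S$ contains a block $J$ that lies in the corresponding true segment, at distance at least $\epsilon n/6$ from all true breaks.

Fix such a block and $K>0$, and put $\Psi(z)=\sum_J\psi_t(z/\sqrt n)$. For $\|z\|=K$, Lemma A.1(ii) and (7) bound the compensator of $\Psi(z)$ below by $2c_1K^2$, where $c_1$ does not depend on $K$. On the ball $\|\delta\|\le K/\sqrt n$, the function $\psi_t$ is $C$-Lipschitz. By Lemma A.1(i), it vanishes there unless $|u_t-\tau|\le CK/\sqrt n$.

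It follows that $\Psi(z)$ minus its compensator has variance $O(n^{-1/2})$, and that $\Psi$ is $CK$-Lipschitz on $\|z\|\le K$ with high probability. A finite net gives $\inf_{\|z\|=K}\Psi(z)\ge c_1K^2$ with high probability. By convexity, $\Psi(z)\ge c_1K\|z\|$ for $\|z\|\ge K$.

If $\|\sum_{t\in S}g_t\|\le c_1K\sqrt n$, then

$$R_S\ge\inf_z\{\Psi(z)-c_1K\|z\|\}\ge-c_1K^2.$$

There are boundedly many blocks and segments. Hence (15) yields $\sum_SR_S\ge-O_P(1)$.

*Step 3: the number of breaks.* Let $k_j^*$ minimize $W_j$ over $|k-k_j^0|\le3\gamma_nn$. The fit with dates $k_j^*$ and coefficients $\theta_j$ is trimmed. The penalty of any trimmed fit is $\frac{p+3}2(m+1)\log_2n+O(1)$. Comparing the minimizer with this fit through (12) gives

$$\frac{p+3}{2}(\tilde m-m^0)\log_2n+\sum_j\{W_j(\tilde k_j)-W_j(k_j^*)\}\le O_P(1). \tag{16}$$

All terms on the left are nonnegative, so $\tilde m=m^0$ with high probability. Also $W_j(\tilde k_j)\le O_P(1)$, because $W_j(k_j^*)\le W_j(k_j^0)=0$.

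*Step 4: the rates.* Consider $|k-k_j^0|\le3\gamma_nn$. For a simultaneous break, each summand of $W_j$ has mean at least $c$ given $\mathcal F_{t-p-1}$, by Lemmas A.1(ii) and A.2. By (9), outside an event of probability $Ce^{-cK}$, we have $W_j(k)\ge c|k-k_j^0|/2$ whenever $|k-k_j^0|\ge K$. Thus $\tilde k_j-k_j^0=O_P(1)$.

For a traveling break, (14) bounds the compensator of $W_j(k)$ below by $cD^2/n$ on the range $D\le|k-k_j^0|\le2D$, for $D\ge2$. By Doob's inequality, the martingale part exceeds half this bound somewhere on the range with probability at most $Cn^2/D^3$. Summing over $D=2^lKn^{2/3}$, $l\ge0$, gives $CK^{-3}$. Thus $\tilde k_j-k_j^0=O_P(n^{2/3})$.

All bounds depend on $\vartheta$ only through the constants of the class. ∎

**Proof of Theorem 4.1(b).** Let $\vartheta_1,\dots,\vartheta_p$ be the slope coordinates of $\vartheta$. The range of $x\mapsto x'\vartheta(s_0,u)$ on $\mathcal X$ has length $\sum_i|\vartheta_i(s_0,u)|$. This range lies in $[0,1]$, and by Lemma A.1(i) it lies in $[c,1-c]$ for $u\in I$. Hence $\alpha=\sum_iE|\vartheta_i(s_0,u_1)|<1$.

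The recursion with coefficients $\vartheta(s_0,\cdot)$ therefore contracts in $L^1$. Extending $(u_t)$ to $t\in\mathbb Z$ and starting in the remote past yields its unique causal stationary solution $(\bar y_t)$, which is ergodic. By the continuity assumption, uniformly over $|t-k_j^0|\le2\gamma_nn$,

$$E|y_t-\bar y_t|\le\alpha\max_{1\le i\le p}E|y_{t-i}-\bar y_{t-i}|+o(1).$$

Thus $E\|X_t-\bar X_t\|\to0$ uniformly over $|t-k_j^0|\le\gamma_nn$.

Write $\Delta=\Delta_j(\tau)$. By Lemma A.1(iii), the summand of $W_j$ at date $t$ has conditional mean $\{|X_t'\Delta|+O(|w_t-\tau|)\}|w_t-\tau|$. It equals $\pm X_t'\Delta(1\{u_t\le\tau\}-\tau)$ unless $u_t$ lies between $\tau$ and $w_t$. Its conditional variance is therefore $\tau(1-\tau)(X_t'\Delta)^2+O(|w_t-\tau|)$. In addition, $|w_t-\tau|=\{1+o(1)\}|t/n-s_0|/|\dot\lambda_j(\tau)|$.

The ergodic theorem and the functional central limit theorem for bounded martingale differences give, locally uniformly in $v$,

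$$n^{-1/3}W_j(k_j^0+\lfloor vn^{2/3}\rfloor)\xrightarrow{\mathcal D}A_1\mathbb W(v)+A_2v^2,$$

where $A_1^2=\tau(1-\tau)E[(\bar X'\Delta)^2]$ and $A_2=|E\bar X'\Delta|/\{2|\dot\lambda_j(\tau)|\}$.

By (16) and Step 4, the sequence $(\tilde k_j-k_j^0)/n^{2/3}$ is tight and minimizes the left side up to $o_P(1)$. The argmin theorem [11, Theorem 2.7] gives convergence to the almost surely unique minimizer of the limit. By Brownian scaling, that minimizer is distributed as $(A_1/A_2)^{2/3}Z^*$. ∎

**Proof of Theorem 4.1(c).** Let $j$ travel. Put $\mu=\{\theta_j(\tau)+\theta_{j+1}(\tau)\}/2$ and $D=\lceil K\log^2n\rceil$, where $K$ is a large constant. Split the dates $0<t-k_j^0\le n/(K\sqrt D)$ into blocks of length $D$. On these dates, $|w_t-\tau|\le C/(K\sqrt D)$.

For $\|\beta-\mu\|\le c$, the value $X_t'\beta$ lies inside the gap. The check loss $L_J$ of a block $J$ is therefore affine on this ball, with gradient $g_J=\sum_JX_t(1\{u_t<w_t\}-\tau)$. By convexity, for every $\beta\in\mathbb R^{p+1}$,

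$$g_J'(\beta-\mu)\ge0\quad\Longrightarrow\quad L_J(\beta)\ge L_J(\mu)\ge\min L_J+c\|g_J\|. \tag{17}$$

Condition on the past of the block, and fix a unit vector $v$. The martingale part $M$ of $v'g_J$ satisfies $EM^2\ge cD$ by Lemma A.2, and $EM^4\le CD^2$ by Azuma's inequality. Hölder's inequality gives $EM_+=E|M|/2\ge c\sqrt D$. The compensator of $g_J$ has norm at most $C\sqrt D/K$. By the Paley–Zygmund and Chebyshev inequalities, there are $c_1,C_1>0$ such that, for all large $K$, the event

$$v'g_J\ge2c_1\sqrt D,\qquad\|g_J\|\le C_1\sqrt D \tag{18}$$

has conditional probability at least $c_1$.

Let $v_1,\dots,v_q$ be a $(c_1/C_1)$-net of the unit sphere. Arrange the blocks in consecutive groups of $q+2$. Call a group *good* if, for each $l\le q$, its $(l+1)$th block satisfies (18) with $v=v_l$. Given its past, a group is good with probability at least $c_1^q$. The number of groups is of order $n/\log^3n$, so with high probability the number of good groups is of that order too.

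Suppose that a good group lies inside one fitted segment, with coefficient $\beta$. Choose $v_l$ nearest to the direction of $\beta-\mu$, or any $v_l$ if $\beta=\mu$. The corresponding block satisfies the premise of (17). Giving it its own coefficient lowers the loss by at least $c\sqrt K\log n$ and raises the penalty by at most $C\log n$. All new segments have length at least $D$. For large $K$ this contradicts minimality, so every good group contains a fitted break. ∎

**Proof of Theorem 4.2.** Theorem 4.1(a), applied at $\tau_-$ and $\tau_+$, gives the claims about the number of breaks, their types and the simultaneous dates. It also shows that $\hat E$ and $E$ differ by $O_P(1)$ dates. All statements below hold with high probability.

*Step 1: the edges.* Apply Lemma A.3 on the grid. The levels $\lambda_j^{-1}(k/n)$, $k\in\mathcal K_j$, have spacing $O(1/n)$, and their extremes are within $C\gamma_n$ of $\tau_\pm$. The grid level selected for (4) satisfies $|w_t-\tau|\le C/\log n$ throughout the window. Hence $X_t'\mu$ lies inside the gap, and $y_t>X_t'\mu$ is equivalent to $u_t>w_t$. Lemma A.4 gives, uniformly in $k\in\mathcal K_j$,

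$$\hat\theta_j^{\rm old}(k)=\theta_j\{\lambda_j^{-1}(k/n)\}+O(r_n),\qquad\hat\theta_j^{\rm new}(k)=\theta_{j+1}\{\lambda_j^{-1}(k/n)\}+O(r_n). \tag{19}$$

*Step 2: the links.* Choose a compact interval $T'$ in the interior of $I$ that contains $T$ in its own interior. For $k\in\mathcal K_i$, put $\sigma_k=\lambda_i^{-1}(k/n)$. Let $\delta_k=r_n$ if $\sigma_k\in T'$, and $\delta_k=\gamma_n$ otherwise.

By (A1), each $\theta_j$ is bi-Lipschitz. By (19), a link therefore changes the level by at most $C(r_n+d)$, where $d$ is the distance from the current level to the nearest level available in $\mathcal K_{j+1}$. Induction over the boundedly many links gives

$$\big|\lambda_j^{-1}\{k_j(k)/n\}-\sigma_k\big|\le C\delta_k,\qquad j=i,\dots,i'. \tag{20}$$

Consequently, $\|\beta_k(t)-\vartheta(t/n,\sigma_k)\|\le C\delta_k$ for all but $Cn\delta_k$ dates in $E$. At the dates where this bound holds, Lemma A.1(i) shows that $1\{y_t\le X_t'\beta_k(t)\}=1\{u_t\le\sigma_k\}$ unless $|u_t-\sigma_k|\le C\delta_k$.

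*Step 3: the count.* We have $\sup_u|\mathbb U(u)-u|\le\gamma_n$. Binomial tail bounds for cells of length about $r_n/10$ also show that every subinterval of $[0,1]$ with length $L\ge r_n$ has $\mathbb U$-mass between $L/2$ and $2L$. Step 2 then yields

$$|\hat G(k)-\mathbb U(\sigma_k)|\le C\delta_k\qquad\text{for all }k\in\mathcal K_i. \tag{21}$$

Let $\tau\in T$. Some $k$ satisfies $|\sigma_k-\mathbb U^{-1}(\tau)|\le C/n$, and for this $k$ we have $\sigma_k\in T'$ and $|\hat G(k)-\tau|\le Cr_n$. The minimizer $\hat k=\hat k(\tau)$ therefore satisfies $|\hat G(\hat k)-\tau|\le Cr_n$.

A first use of (21) gives $|\sigma_{\hat k}-\tau|\le C\gamma_n$, so $\sigma_{\hat k}\in T'$. A second use gives $|\mathbb U(\sigma_{\hat k})-\tau|\le Cr_n$. The lower bound on the mass of intervals implies $|\sigma_{\hat k}-\mathbb U^{-1}(\tau)|\le Cr_n$. Together with (20), this proves (6).

The uniform quantile process $\sqrt N\{\mathbb U^{-1}(\tau)-\tau\}$ converges to $B$, and $\sqrt n\,r_n\to0$. A Taylor expansion of $\lambda_j$ gives the limit. Different epochs involve disjoint sets of innovations, so their bridges are independent. ∎

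**Proof of Corollary 4.1.** Use (6) on a slightly larger interval and apply $\lambda_j^{-1}$. Coverage at $\tau$ becomes

$$\mathbb U^{-1}(\tau-z\hat N^{-1/2})+O(r_n)\le\tau\le\mathbb U^{-1}(\tau+z\hat N^{-1/2})+O(r_n),$$

with remainders uniform in $\tau$ and $j$. The quantile process is asymptotically equicontinuous, and $\hat N/N\to1$ in probability. Simultaneous coverage therefore lies between two events of the form $\sup_T\sqrt N|\mathbb U^{-1}(\tau)-\tau|\le z\mp o_P(1)$. The claim follows because $\sup_T|B|$ has a continuous distribution. ∎

**Proof of Theorem 4.3.** Put $v_t=G_h^{-1}(u_t)$ for $t\in E$ and $v_t=u_t$ otherwise. Under $\vartheta_h$, we have $y_t=X_t'\vartheta(t/n,v_t)$. The data are thus a function of $(v_1,\dots,v_n)$, and this function does not depend on $h$. It suffices to prove the bound when the $v_t$ themselves are observed.

The variables $v_t$, $t\in E$, are independent with density $1+h/\sqrt N$. The others are independent of them and have a law free of $h$. The log likelihood ratio against $h=0$ is $N^{-1/2}\sum_Eh(v_t)-\frac12\int h^2+o_P(1)$. The experiment is therefore locally asymptotically normal, with the $L^2(0,1)$ inner product. Uniformly on $T$,

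$$\sqrt N\{\lambda_{j,h}(\tau)-\lambda_j(\tau)\}\to\langle\chi_\tau,h\rangle,\qquad\chi_\tau=-\dot\lambda_j(\tau)(1_{[0,\tau]}-\tau).$$

The limit is a continuous linear map from $\mathcal H$ to $\ell^\infty(T)$, and each $\chi_\tau$ lies in the closure of $\mathcal H$.

Under these conditions, the minimax theorem [19, Theorem 3.11.5] applies to every subconvex loss. It bounds the local asymptotic minimax risk below by the risk of a tight centered Gaussian process with covariance $\langle\chi_\tau,\chi_{\tau'}\rangle$, if one exists. Here that process is $\dot\lambda_jB$, and the loss $\phi(\sup_T|\cdot|)$ is subconvex. This proves the inequality.

For equality, (6) holds uniformly over $\mathcal P(c_0/2)$, and $\dot\lambda_{j,h}\to\dot\lambda_j$ uniformly. Hence $\sqrt N(\hat\lambda_j-\lambda_{j,h})$ converges to $\dot\lambda_jB$ under each sequence $\vartheta_h$. ∎

**Proof of Theorem 4.4.** We treat a downward break. For an upward break, reverse the order of the levels.

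If $0<\tau'-\tau\le c$, then $x'\theta_2(\tau')<x'\theta_1(\tau)$, and non-crossing forces $\lambda(\tau)\le\lambda(\tau')$. Thus $\lambda$ is nondecreasing. Conversely, every nondecreasing $\lambda$ gives a non-crossing surface. At each date there is $w_t\in[0,1]$ such that levels below $w_t$ use $\theta_2$ and levels above it use $\theta_1$.

(a) The conditional densities are bounded by $1/c_0$, so Lemma A.1(i) holds, and with it Lemma A.2. Lemma A.1(ii) holds with $\gamma=1$ on the first and the last $\lceil\epsilon n\rceil$ dates. By (7) and (8), the error $\delta$ of either autoregression quantile satisfies $cn\|\delta\|^2\le C\|\delta\|\sqrt{n\log n}+C$. With high probability, therefore, $\|\check\theta_l-\theta_l(\tau)\|\le Ca_n$ for $l=1,2$, and $\varsigma=1$, at all grid levels.

Fix a grid level $\tau$. In (5), replace $\check\theta_1$ and $\check\theta_2$ by deterministic lattice points $\beta_1$ and $\beta_2$ obeying these bounds, and put $\mu=(\beta_1+\beta_2)/2$. The density bound gives $E(\zeta_t^2\mid\mathcal F_{t-1})\le Ca_n$. Choose a constant $\eta>0$ such that $x'\theta_2(u)<x'\mu<x'\theta_1(u)$ for $|u-\tau|\le\eta$. Let $K$ be a large constant.

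Suppose that $t/n\le\lambda(\tau-Ka_n)$, so that $w_t\le\tau-Ka_n$. The values $X_t'\theta_1(u)$ with $u>\tau-Ka_n$ cover $[X_t'\beta_1-a_n,X_t'\beta_1+a_n]$. The second indicator in (5) therefore has conditional mean at least $ca_n$. In addition, $F_t(X_t'\mu)\le\max(w_t,\tau-\eta)$. There are two cases.

- If $w_t\ge\tau-\eta$, then either $y_t>X_t'\mu$ or $y_t\le X_t'\theta_2(\tau-Ka_n)<X_t'\beta_2-a_n$. The first indicator vanishes, and the last term in (5) has nonpositive conditional mean.
- If $w_t<\tau-\eta$, then $E(\zeta_t\mid\mathcal F_{t-1})\le Ca_n-\eta\sqrt{a_n}$.

In both cases, $E(\zeta_t\mid\mathcal F_{t-1})\le-ca_n$ for large $n$. Symmetrically, $E(\zeta_t\mid\mathcal F_{t-1})\ge ca_n$ when $t/n>\lambda(\tau+Ka_n)$.

Let $J$ be an interval contained in either range of dates. By Freedman's inequality [7], $\sum_J\zeta_t$ fails to have the strict sign of its drift with probability at most $\exp(-ca_n|J|)$. For $|J|\ge K'na_n$, this is at most $n^{-cK'}$. There are polynomially many choices of $(\tau,\beta_1,\beta_2,J)$, so a large $K'$ excludes all failures with high probability. Every minimizer of the partial sums then satisfies

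$$\lambda(\tau-Ka_n)-2K'a_n\le\check\lambda(\tau)\le\lambda(\tau+Ka_n)+2K'a_n .$$

Monotonicity of $\lambda$ extends this from the grid to $I$, with $K+1$ in place of $K$.

(b) Let $\delta=a_n/4$ and $M=\lfloor\min(\tau_+-\tau_-,1-4\epsilon)/\delta\rfloor$. Put $s_l=2\epsilon+l\delta$ and $\tau_l=\tau_-+l\delta$. For $\omega\in\{0,1\}^M$, let $\lambda_\omega$ equal $s_{l-1}+\omega_l\delta$ on $(\tau_{l-1},\tau_l]$. Let it equal $s_0$ on $(0,\tau_0]$ and $s_M$ on $(\tau_M,1)$. These curves are nondecreasing. A function that is $(\delta/3)$-close to $\lambda_\omega$ determines $\omega$ through its values at the midpoints of the level intervals.

Given $(u_t)$, the data depend on $\omega_l$ only if some point $(t/n,u_t)$ lies in the square $(s_{l-1},s_l]\times(\tau_{l-1},\tau_l]$. The squares involve disjoint dates, so they are empty independently. For large $n$, each is empty with probability at least $(1-\delta)^{n\delta+1}\ge n^{-1/4}$. Since $Mn^{-1/4}\to\infty$, the number $M_0$ of empty squares tends to infinity in probability.

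Draw $\omega$ uniformly and independently of $(u_t)$. Given $(u_t)$ and the data, the bits of the empty squares remain independent and uniform. Any estimator is therefore $(\delta/3)$-close to $\lambda_\omega$ with average probability at most $E\,2^{-M_0}$, which tends to zero. ∎
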